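\documentclass[review]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\begin{document}

\begin{frontmatter}

\title{An iterated-logarithm growth law for semialgebraic order-preserving homogeneous maps and convergence of the shifted Collatz method without irreducibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Zhang used the Jordan decomposition to prove linear convergence of the Collatz method for primitive dual number matrices. We find a substitute for this decomposition that needs neither linearity nor irreducibility. Let $F$ be a semialgebraic, order-preserving and homogeneous self-map of the positive orthant of $\R^n$. We prove that each coordinate of $F^k(\vv x)$ is asymptotic to a positive periodic sequence times $\rho^k k^{\nu_1}(\log k)^{\nu_2}(\log\log k)^{\nu_3}\cdots$, with at most $n-1$ subexponential factors. Logarithms of every depth occur. Consequently, the Collatz method with a positive shift converges for every such map. For nonnegative tensors with positive diagonal, we determine the exponents and show that each Collatz ratio converges either R-linearly or at the exact order $1/k$. If a dual part supported on the positive entries is added, the ratios converge as dual numbers. Among these tensors, we also characterize those for which the two Collatz bounds have a common limit for every dual part and every positive starting vector.
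\end{abstract}

\begin{keyword}
Collatz method \sep dual numbers \sep nonnegative tensors \sep nonlinear Perron--Frobenius theory \sep o-minimal structures
\MSC[2020] 47H07 \sep 15A69 \sep 65F15 \sep 03C64
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The Collatz method computes a Perron eigenpair by iterating a positive map and bracketing the eigenvalue between the smallest and largest coordinate ratios. It is used for nonnegative matrices, for nonnegative tensors \cite{NQZ}, and for the order-preserving homogeneous maps that arise in games, population models and matrix scaling \cite{LN}. Motivated by perturbed Markov chains, Qi and Cui \cite{QC} extended the method, with a positive shift, to dual number matrices. They asked under what condition the two bounds tend to the same dual number, and how fast. Chen and Zhang \cite{CZ} showed that primitivity of the standard part suffices and that the convergence is then R-linear.

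The argument of \cite{CZ} first describes the $k$-order power of the matrix through its Jordan form, and then reads off the behavior of the ratios. Nonlinear maps have no Jordan form, and much less is known about them. For tensors, convergence holds under primitivity \cite{CPZ} or weak primitivity \cite{FGH,HHQ}, while reducible tensors are split into blocks before the method is applied \cite{HHQ}. For general order-preserving homogeneous maps, convergence of the shifted iteration is known when a positive eigenvector exists \cite{Jiang,Lins}. Lins \cite{Lins} also obtained linear rates in that case for analytic multiplicatively convex maps.

Without a positive eigenvector, the coordinates grow at different speeds. Their orders of growth are known for nonnegative matrices \cite{FS}, for the maxima of such matrices that occur in dynamic programming \cite{Zijm}, and for maps that are piecewise affine in logarithmic coordinates \cite{Kohlberg}. For an arbitrary order-preserving homogeneous map $F$, even the limits $\rho_i=\lim_k (F^k(\vv x)_i)^{1/k}$ may fail to exist \cite{GK}. Bolte, Gaubert and Vigeral \cite{BGV} proved their existence under an o-minimality assumption that covers all semialgebraic maps. This determines $F^k(\vv x)_i$ up to a factor $e^{o(k)}$, which is too coarse to decide whether the normalized iterates converge.

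In this paper, we determine that factor. For every semialgebraic order-preserving homogeneous self-map of $\R^n_{++}$, we prove that
\[
F^k(\vv x)_i\sim c_{i,k}\,\rho_i^k\,k^{\nu_i^1}(\log k)^{\nu_i^2}(\log\log k)^{\nu_i^3}\cdots,
\]
where $c_{i,k}>0$ is periodic in $k$ and at most $n-1$ factors follow $\rho_i^k$. In particular, growth like $e^{\sqrt k}$ is impossible. We deduce that the shifted Collatz method converges for all these maps, and hence for all nonnegative tensors. For tensors with positive diagonal, we compute the exponents and the rate of the Collatz ratios. We then treat dual parts supported on the positive entries. Finally, for standard parts with positive diagonal, we give a necessary and sufficient condition for the convergence sought by Qi and Cui to hold for all dual parts and all positive starting vectors.

Iterated logarithms were found earlier in particular gradient systems, by Haiden, Katzarkov, Kontsevich and Pandit \cite{HKKP} and by Soudry et al.\ \cite{Soudry}. Our maps need not have a gradient structure. We borrow from \cite{BGV} the idea of applying o-minimality to a discounted equation, which yields $\rho_i$. The new steps are to repeat this on successively slower scales, to show that the repetition stops, and to prove that the remainder converges along residue classes.

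Section \ref{sec:pre} collects definitions and known tools. Section \ref{sec:pow} proves the growth law. Section \ref{sec:col} applies it to the Collatz method, and Section \ref{sec:con} contains concluding remarks.

\section{Preliminaries}\label{sec:pre}

Vectors are bold, $\one$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm. Inequalities, logarithms and exponentials of vectors are taken coordinatewise. We write $f\asymp g$ if $f/g$ eventually lies between two positive constants. Convergence is R-linear if the error is $O(\theta^k)$ for some $\theta\in(0,1)$.

\subsection{Order-Preserving Homogeneous Maps}

A map $F:\R^n_{++}\to\R^n_{++}$ is \textbf{order-preserving} if $\vv x\le\vv y$ implies $F(\vv x)\le F(\vv y)$. It is \textbf{homogeneous} if $F(s\vv x)=sF(\vv x)$ for $s>0$. For such a map, put
\[
T=\log\circ F\circ\exp,\qquad \vv a(\vv u)=T(\vv u)-\vv u.
\]
Since $\vv v\le\vv u+s\one$ implies $T(\vv v)\le T(\vv u)+s\one$, the map $T$ is nonexpansive, and
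\begin{equation}\label{eq:comp}
a_i(\vv v)\le a_i(\vv u)\quad\text{whenever $i$ maximizes $v_i-u_i$}.
\end{equation}
We use two classical results.

\begin{lemma}[{\cite[Chapter 4]{LN}}]\label{lem:per}
There is an integer $p=p(n)\ge1$ with the following property. If $f$ is a self-map of a closed subset of $\R^n$, nonexpansive in the maximum norm, and the orbit of $\vv x$ is bounded, then $f^{pk}(\vv x)$ converges as $k\to\infty$.
\end{lemma}

\begin{lemma}[\cite{CL,Crandall}]\label{lem:CL}
Let $\mathcal G\subset\R^n\times\R^n$. Suppose that, for every $\delta>0$,
\begin{equation}\label{eq:diss}
\|\vv y-\vv y'\|\le\|\vv y-\vv y'-\delta(\vv b-\vv b')\|\quad\text{for all }(\vv y,\vv b),(\vv y',\vv b')\in\mathcal G,
\end{equation}
and that every $\vv x\in\R^n$ equals $\vv y-\delta\vv b$ for some $(\vv y,\vv b)\in\mathcal G$. Write $J_\delta\vv x=\vv y$. Then $\Phi_\tau=\lim_{N\to\infty}J_{\tau/N}^N$ is a continuous semigroup of nonexpansive self-maps of the closure of the domain of $\mathcal G$. Every common fixed point $\vv c$ of the maps $\Phi_\tau$ satisfies $(\vv c,\vv 0)\in\mathcal G$.
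\end{lemma}

We also use an elementary fact.
\begin{itemize}
\item[(L)] Let $\vv x^{k+1}=B_k\vv x^k+\vv f^k$, where $B_k$ tends to a matrix of spectral radius less than $1$. If $\vv f^k$ is bounded, tends to zero, or tends to zero R-linearly, then so does $\vv x^k$. If $\mu(k)>0$, $\mu(k+1)/\mu(k)\to1$ and $\vv f^k/\mu(k)$ converges, then $\vv x^k/\mu(k)$ converges.
\end{itemize}
It follows by choosing a norm in which the matrices $B_k$ are eventually uniform contractions.

\subsection{Tame Sets and Functions}

\begin{definition}
A set, function or property is \textbf{tame} if it is described by a first-order formula over $\R$ built from real constants, $+$, $\times$, $<$, real powers of positive variables, and restrictions of analytic functions to compact boxes. It is \textbf{definable} if the unrestricted exponential is also allowed.
\end{definition}

These are the o-minimal structures $\R_{\rm an}^{\R}$ and $\R_{\rm an,exp}$. Every semialgebraic map is tame. The following facts can be found in \cite{DM,Miller}.
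\begin{itemize}
\item[(O1)] A definable subset of $\R$ is a finite union of points and intervals. A definable function of one variable is eventually monotone. From a definable family of nonempty sets, one can select points definably.
\item[(O2)] If $f(\vv y,s)$ is tame, there is a finite set $\Gamma\subset\R$ such that, for every $\vv y$, either $f(\vv y,s)=0$ for all large $s$, or $f(\vv y,s)\sim cs^\gamma$ as $s\to\infty$ for some $c\ne0$ and $\gamma\in\Gamma$.
\end{itemize}
By (O1), a bounded definable path converges and has finite variation on a neighborhood of $\infty$.

\subsection{Dual Number Tensors and the Collatz Method}

Dual numbers $a_s+a_d\varepsilon$, with $\varepsilon^2=0$, are ordered lexicographically, and their convergence means convergence of both parts. For $a_s>0$, set $(a_s+a_d\varepsilon)^\gamma=a_s^\gamma+\gamma a_s^{\gamma-1}a_d\varepsilon$.

Let $\mathcal A=\mathcal A_s+\mathcal A_d\varepsilon$ be a tensor of order $m\ge2$ and dimension $n$. Matrices are the case $m=2$. We assume that $\mathcal A_s$ is nonnegative and has \textbf{positive diagonal}. The latter is arranged by adding a positive multiple of the identity, as in \cite[Algorithm 1]{QC}, which leaves the eigenvectors unchanged. Write
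\[
(\mathcal A\vv x^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}.
\]
Starting from $\vv x^0\in\R^n_{++}$, the Collatz method takes $\vv x^{k+1}$ to be the normalized coordinatewise $(m-1)$-th root of $\mathcal A(\vv x^k)^{m-1}$. Its \textbf{ratios} and \textbf{bounds} are
\[
\lambda_i^k=\frac{(\mathcal A(\vv x^k)^{m-1})_i}{(x_i^k)^{m-1}},\qquad
\underline\lambda_k=\min_i\lambda_i^k,\qquad \overline\lambda_k=\max_i\lambda_i^k.
\]

We call $e=(i,i_2,\dots,i_m)$ a \textbf{term} of row $i$, and we call it positive if $a_{s,e}>0$. Let $\bal_e$ be the average of the coordinate vectors with indices $i_2,\dots,i_m$. Normalization does not affect the ratios. Hence, with $z_i^0=(x_i^0)^{m-1}$ and $\vv z^{\bal}=\prod_jz_j^{\alpha_j}$,
\begin{equation}\label{eq:z}
z_i^{k+1}=\sum_{e\text{ in row }i}a_e(\vv z^k)^{\bal_e},\qquad \lambda_i^k=z_i^{k+1}/z_i^k.
\end{equation}

\begin{definition}
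For $C\subset\{1,\dots,n\}$ and $i,j\in C$, draw an edge $i\to j$ if some positive term $e$ of row $i$ has $j\in\operatorname{supp}\bal_e\subset C$. A \textbf{class} is a maximal nonempty set $C$ for which this digraph is strongly connected. A positive term in a row of a class $C$ is \textbf{internal} if $\operatorname{supp}\bal_e\subset C$, and is an \textbf{exit} of $C$ otherwise.
\end{definition}

Strong connectivity passes to the union of two intersecting sets, so the classes partition the indices. They correspond to the blocks of \cite{HHQ}, and to the maximal end components of a Markov decision process.

By \cite{FGH}, the standard parts of the internal terms of $C$ define a map with a positive eigenvector $\vv v$, unique up to scaling, and an eigenvalue $\lambda_s(C)>0$. Let $T_C$ be this map in logarithmic coordinates. Its derivative $P_C$ at $\log\vv v$ is a primitive stochastic matrix, whose stationary distribution we denote by $\bpi$. The \textbf{dual Perron eigenvalue} of $C$ is $\lambda(C)=\lambda_s(C)+\lambda_d(C)\varepsilon$, where
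\[
\lambda_d(C)=\sum_{i\in C}\frac{\pi_i}{v_i}\sum_{\substack{e\text{ in row }i\\ \operatorname{supp}\bal_e\subset C}}a_{d,e}\vv v^{\bal_e}.
\]
For matrices, this is the formula of \cite{QC}.

\section{Growth of the $k$-Order Power of a Tame Map}\label{sec:pow}

This section answers the following question.

\begin{question}
Let $F:\R^n_{++}\to\R^n_{++}$ be tame, order-preserving and homogeneous. How does $F^k(\vv x)$ behave as $k\to\infty$?
\end{question}

Put $\ell_0(t)=t$ and $\ell_{j+1}(t)=\log\ell_j(t)$ for large $t$. A \textbf{monomial} is a function $\exp(\sum_{j=0}^r\gamma_j\ell_j(t))$. Monomials are totally ordered by growth, according to the lexicographic order of their exponents. Let
\[
X(t)=(e^{\ell_0(t)},\dots,e^{\ell_r(t)})=(e^t,t,\log t,\dots).
\]

A property of $X=(X_0,\dots,X_r)\in(1,\infty)^{r+1}$ holds \textbf{generically} if it holds for all sufficiently large $X_r$, all sufficiently large $X_{r-1}$, and so on down to $X_0$, where each threshold may depend on the variables already chosen. This notion is preserved by finite conjunctions and by multiplying the variables by positive constants. By (O1), either a tame property or its negation holds generically. The parameters for which a tame property holds generically form a tame set.

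Our first lemma lets us treat the coordinates of $X(t)$ as independent variables.

\begin{lemma}\label{lem:tower}
\begin{itemize}
\item[{\rm(i)}] A tame property holds generically if and only if it holds at $X(t)$ for all large $t$.
\item[{\rm(ii)}] If $f(\vv y,X)\ge0$ is tame, there is a finite set of monomials such that, for every $\vv y$, the function $f(\vv y,X(t))$ is eventually zero or is $\asymp$ one of them.
\end{itemize}
\end{lemma}

\begin{proof}
(i) It suffices to prove the forward implication, since it can also be applied to the negation. We use induction on $r$, the case $r=0$ being clear. For generic $(X_1,\dots,X_r)$, the property holds whenever $X_0$ exceeds a tame threshold. By (O2), this threshold is generically at most $X_1^N$ for a fixed $N$. By induction, applied at time $\log t$, the property holds for $(X_1,\dots,X_r)=(t,\log t,\dots)$ and all $X_0>t^N$, once $t$ is large. In particular, it holds for $X_0=e^t$.

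(ii) Apply (O2) in the variable $X_0$. The exponent takes finitely many values, so for each $\vv y$ it is generically constant. The leading coefficient, taken to be zero when $f$ eventually vanishes, is tame. Apply (O2) to this coefficient in $X_1$, and continue. Thus $f$ is generically zero or generically within constant factors of $\prod_jX_j^{\gamma_j}$, with finitely many possible exponent vectors. Now use (i).
\end{proof}

The next lemma gives the growth law up to a bounded error.

\begin{lemma}\label{lem:bounded}
Let $F$ be tame, order-preserving and homogeneous. There are vectors $\bnu^0,\dots,\bnu^r$, with $\one,\bnu^1,\dots,\bnu^r$ linearly independent, such that $T^k(\vv u)-\sum_{j=0}^r\bnu^j\ell_j(k)$ is bounded as $k\to\infty$ for every $\vv u$.
\end{lemma}

\begin{proof}
For a list $\bnu^0,\dots,\bnu^r$, write $V(t)=\sum_j\bnu^j\ell_j(t)$. Call the list \emph{admissible} if some path $\vv u(t)$ satisfies
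\[
\vv u-V=o(\ell_r),\qquad \vv a(\vv u)-V'=o(\ell_r').
\]
The equation $T(\vv u)=(1+1/t)\vv u$ has a unique solution $\vv u(t)$, by the contraction principle. It is definable and satisfies $\|\vv u(t)\|\le t\|T(\vv 0)\|$. Hence $\vv a(\vv u(t))=\vv u(t)/t$ has a limit $\bnu^0$, which is an admissible list with $r=0$.

\emph{Step 1. Bounded approximations.} Fix an admissible list. Put $\Pi_j=X_1\cdots X_j$ and $\Pi_0=1$, so that $\Pi_j=1/\ell_j'(t)$ at $X(t)$. For $M\ge1$ and $0<\eta\le1$, let $\mathcal P(M,\eta)$ be the following property of $X$: there is $\vv u$ with
\begin{equation}\label{eq:P}
\Big\|\vv u-\sum_{j=0}^r\bnu^j\log X_j\Big\|\le\log M,\qquad
\Big\|\vv a(\vv u)-\sum_{j=0}^r\frac{\bnu^j}{\Pi_j}\Big\|\le\frac{\eta}{\Pi_r}.
\end{equation}
This property is tame in $(M,\eta,X)$. Indeed, in terms of $\vv x=\exp\vv u$, the first inequality involves only real powers. The second compares $F_i(\vv x)/x_i$ with exponentials of bounded quantities.

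Fix $\eta$. By admissibility, the infimum of those $M$ for which $\mathcal P(M,\eta)$ holds at $X(t)$ lies between $1$ and $\exp(o(\ell_r))$. By Lemma \ref{lem:tower}(ii), it is $\asymp$ a monomial, which must be $1$. Therefore
\[
g(\eta)=\inf\{M\ge1:\ \mathcal P(M,\eta)\text{ holds generically}\}
\]
is finite. The function $g$ is tame and nonincreasing.

\emph{Step 2. If $g$ is unbounded, the list extends by a nonzero vector.} By (O2), $g(1/s)\sim cs^\gamma$ with $\gamma>0$. Put $\eta=1/X_{r+1}$. Generically in $(X_0,\dots,X_{r+1})$, the property $\mathcal P(2g(\eta),\eta)$ holds and $\mathcal P(g(\eta)/2,\eta)$ fails. Lemma \ref{lem:tower}(i) gives
\begin{equation}\label{eq:inf}
\inf\{\|\vv v-V(t)\|:\ \|\vv a(\vv v)-V'(t)\|\le\ell_{r+1}'(t)\}\sim\gamma\,\ell_{r+1}(t).
\end{equation}
Let $h=\ell_{r+1}'/\ell_{r+1}$. By the contraction principle, the equation
\[
\vv a(\vv u)-V'=h(\vv u-V)
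\]
has a unique solution $\vv u(t)$, which is definable. For any $\vv v$, nonexpansiveness of $T$ gives
\[
h\|\vv u-\vv v\|\le h\|\vv v-V\|+\|\vv a(\vv v)-V'\|.
\]
Together with \eqref{eq:inf}, this shows that $(\vv u-V)/\ell_{r+1}$ is bounded. It therefore has a limit $\bnu^{r+1}$, and $\vv a(\vv u)-V'=(\bnu^{r+1}+o(1))\ell_{r+1}'$. The extended list is admissible. If $\bnu^{r+1}$ were zero, the points $\vv u(t)$ would contradict \eqref{eq:inf}.

\emph{Step 3. The extensions stop.} Suppose that the list is admissible and $\bnu^1,\dots,\bnu^r$ are nonzero. We claim that $\one,\bnu^1,\dots,\bnu^r$ are linearly independent.

Otherwise, some $\bnu^l$ with $l\ge1$ lies in the span of $\one,\bnu^{l+1},\dots,\bnu^r$. We can then choose real numbers $b,b_0,\dots,b_r$ such that
\[
b_j=0\ \ (j<l),\qquad b_l=1,\qquad \sum_jb_j\bnu^j=-\bnu^l+b\one.
\]
Fix $0<\eta<\min\{1,\|\bnu^l\|/4\}$ and $M>g(\eta)$. For a constant $\kappa\ge2$, put $\tilde X_j=\kappa^{b_j}X_j$. Generically, \eqref{eq:P} has solutions $\vv u$ at $X$ and $\tilde{\vv u}$ at $\tilde X$, and these satisfy
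\begin{align*}
\|\tilde{\vv u}-\vv u+(\bnu^l-b\one)\log\kappa\|&\le2\log M,\\
\|\Pi_l(\vv a(\tilde{\vv u})-\vv a(\vv u))+(1-1/\kappa)\bnu^l\|&\le2\eta.
\end{align*}
In the second line, the summands with $j<l$ cancel. The remaining error is at most $\eta+\eta/\kappa$ if $l=r$, and is $O(1/X_{l+1})$ for fixed $\kappa$ if $l<r$.

Choose $\kappa$ so large that, by the first line, every maximizer of $\tilde u_i-u_i$ minimizes $\nu_i^l$, and every minimizer of $\tilde u_i-u_i$ maximizes $\nu_i^l$. Then \eqref{eq:comp} and the second line give $\min_i\nu_i^l\ge-4\eta$ and $\max_i\nu_i^l\le4\eta$. This contradicts the choice of $\eta$ and proves the claim. Hence, after at most $n-1$ extensions, we reach a list for which $g$ is bounded.

\emph{Step 4. An approximate orbit.} For this list, fix $M>\sup g$. The infimum of those $\eta$ for which $\mathcal P(M,\eta)$ holds at $X(t)$ tends to zero. By Lemma \ref{lem:tower}(ii), it is eventually less than $e^{-\delta\ell_r(t)}$ for some $\delta>0$. So there is a definable path $U(t)$ with
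\[
\|U-V\|\le\log M,\qquad \|\vv a(U)-V'\|\le\ell_r'e^{-\delta\ell_r}.
\]
The last bound is decreasing and integrable. Moreover, $U-V$ has finite variation near $\infty$, and $V(k+1)-V(k)-V'(k)=O(k^{-2})$. Thus $\|T(U(k))-U(k+1)\|$ is summable. Since $T$ is nonexpansive, $T^k(\vv u)-U(k)$ is bounded for every $\vv u$.
\end{proof}

We now give the main result.

\begin{theorem}\label{thm:growth}
Let $F:\R^n_{++}\to\R^n_{++}$ be order-preserving, homogeneous and tame, for example semialgebraic. There are $0\le r\le n-1$, numbers $\rho_i>0$ and vectors $\bnu^1,\dots,\bnu^r\in\R^n$ such that, for every $\vv x\in\R^n_{++}$ and every $i$,
\begin{equation}\label{eq:law}
F^k(\vv x)_i=(c_{i,k}+o(1))\,\rho_i^k\prod_{j=1}^r\ell_{j-1}(k)^{\nu_i^j}.
\end{equation}
Here $c_{i,k}>0$ depends on $\vv x$ and is periodic in $k$, with period dividing the integer $p(n)$ of Lemma \ref{lem:per}.
\end{theorem}

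\begin{proof}
Take $V$ from Lemma \ref{lem:bounded}, and put $\rho_i=\exp\nu_i^0$ and $\vv w^k=T^k(\log\vv x)-V(k)$. Restrict $k$ to one residue class modulo $p$. We must show that the bounded sequence $\vv w^k$ converges. Let $\Omega$ be its compact set of limit points.

The maps $\vv w\mapsto T(V(t)+\vv w)-V(t+1)$ are nonexpansive, and are pointwise bounded along integer $t$. By (O1), they converge locally uniformly to a nonexpansive map $S$. Define
\[
T_t(\vv w)=T^p(V(t)+\vv w)-V(t)-pV'(t),\qquad D_t(\vv w)=T_t(\vv w)-\vv w.
\]
Then $T_t\to S^p$ and
\begin{equation}\label{eq:w}
\vv w^{k+p}=T_k(\vv w^k)+O(k^{-2}).
\end{equation}
Hence $S^p(\Omega)\subset\Omega$. By Lemma \ref{lem:per}, $\Omega$ contains a fixed point of $S^p$.

\emph{Step 1. The slowest limit point.} For $\vv c\in\R^n$ and $0<\eta\le1$, consider
\[
\min\Big\{1,\ \min_{\|\vv w-\vv c\|\le\eta}\|D_t(\vv w)\|\Big\}.
\]
As for \eqref{eq:P}, this is a tame function of $(\exp\vv c,\eta,X)$ evaluated at $X(t)$. By Lemma \ref{lem:tower}(ii), it is eventually zero or $\asymp$ a monomial from a fixed finite set. It does not decrease when $\eta$ decreases. So this monomial, or zero, is the same for all small $\eta$, and we call it $h_{\vv c}$.

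Choose $\vv c\in\Omega$ for which $h=h_{\vv c}$ is smallest. Since $\Omega$ contains a fixed point of $S^p$, we have $h(t)\to0$.

Suppose that $h(k)$ is summable. For small $\eta$, choose a definable path $\vv y(t)$ within distance $\eta$ of $\vv c$ such that $D_t(\vv y(t))=O(h(t))$. By \eqref{eq:w}, the increases of $\|\vv w^k-\vv y(k)\|$ are summable. This sequence therefore converges, and its limit is at most $\eta$ because $\vv c\in\Omega$. Thus $\limsup\|\vv w^k-\vv c\|\le2\eta$ for all small $\eta$, and $\vv w^k\to\vv c$.

It remains to exclude the case in which $h(k)$ is not summable. As $h$ is eventually monotone, its sum then diverges on our residue class too.

\emph{Step 2. The limiting flow.} Let $\mathcal G$ consist of the pairs $(\vv y,\vv b)$ for which some definable path satisfies
\[
\vv y(t)\to\vv y,\qquad D_t(\vv y(t))/h(t)\to\vv b.
\]
By the definition of $h$ and (O1), $\vv c$ lies in the closure of the domain of $\mathcal G$. Since $T_t$ is nonexpansive, \eqref{eq:diss} holds for the graph of $D_t/h(t)$, and hence for $\mathcal G$.

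For any $\vv x'$ and $\delta>0$, the equation $\vv y-\delta D_t(\vv y)/h(t)=\vv x'$ has a unique solution, by the contraction principle. This solution is definable in $t$. It is bounded, by \eqref{eq:diss} and comparison with any path defining a point of $\mathcal G$. It therefore converges. Thus Lemma \ref{lem:CL} applies and gives a semigroup $\Phi_\tau$.

\emph{Step 3. We have $\Phi_\tau\vv c\in\Omega$ for all $\tau>0$.} We use the two-index estimate of \cite{CL,Kobayashi}. Fix $(\vv y,\vv b)\in\mathcal G$ and $N\ge1$. Put $\delta=\tau/N$ and $\vv y^l=J_\delta^l\vv y$ for $0\le l\le N$. Then $\|\vv y^l-\vv y^{l-1}\|\le\delta\|\vv b\|$. Choose definable paths $\vv y^l(t)\to\vv y^l$ along which $D_t/h(t)$ tends to $\vv b$ if $l=0$, and to $(\vv y^l-\vv y^{l-1})/\delta$ if $l\ge1$.

Let $k_0\to\infty$ along a subsequence with $\vv w^{k_0}\to\vv c$. Put
\[
k_j=k_0+pj,\quad h_j=h(k_j),\quad \tau_j=\sum_{i<j}h_i,\quad d_{j,l}=\|\vv w^{k_j}-\vv y^l(k_j)\|.
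\]
Stop at the first $j$ with $\tau_j\ge\tau$. Nonexpansiveness, \eqref{eq:w} and the identity
\[
\vv w-\vv y^l-s(\vv y^l-\vv y^{l-1})=(1+s)(\vv w-\vv y^l)-s(\vv w-\vv y^{l-1}),\qquad s=h_j/\delta,
\]
give
\begin{align*}
d_{0,l}&\le\|\vv c-\vv y\|+l\delta\|\vv b\|+o(1),\\
d_{j+1,0}&\le d_{j,0}+h_j\|\vv b\|+E_j,\\
(\delta+h_j)d_{j+1,l}&\le\delta(d_{j,l}+E_j)+h_jd_{j+1,l-1}\qquad(l\ge1).
\end{align*}
Here $E_j=O(k_j^{-2})+o(h_j)+\sum_l\|\vv y^l(k_{j+1})-\vv y^l(k_j)\|$ is nonnegative. The paths have finite variation near $\infty$, so the sum of the $E_j$ up to the stopping index is $o(1)$.

The numbers $Q_{j,l}=(\tau_j-l\delta)^2+\sum_{i<j}h_i^2+l\delta^2$ satisfy
\[
(\delta+h_j)Q_{j+1,l}=\delta Q_{j,l}+h_jQ_{j+1,l-1}.
\]
Induction and concavity of the square root now yield
\[
d_{j,l}\le\|\vv c-\vv y\|+\|\vv b\|\sqrt{Q_{j,l}}+\sum_{i<j}E_i+o(1).
\]
At the stopping index, $Q_{j,N}=\tau^2/N+o(1)$. Hence
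\[
\operatorname{dist}(J_{\tau/N}^N\vv y,\Omega)\le\|\vv c-\vv y\|+\tau\|\vv b\|/\sqrt N.
\]
Letting $N\to\infty$ and then $\vv y\to\vv c$ proves the claim.

\emph{Step 4. A slower limit point.} By Step 3, the orbit of $\vv c$ is bounded. Lemma \ref{lem:per}, applied to $\Phi_{1/(pN)}$, shows that $\Phi_{j/N}\vv c$ converges as $j\to\infty$ for every $N$. These sequences share the subsequence of integer times, so they have a common limit $\vv c'\in\Omega$. It is fixed by every $\Phi_{1/N}$, and hence by the whole semigroup. Lemma \ref{lem:CL} gives $(\vv c',\vv 0)\in\mathcal G$. This implies $h_{\vv c'}=o(h)$, contrary to the choice of $\vv c$.
\end{proof}

The logarithms in \eqref{eq:law} cannot be omitted.

\begin{example}
For $F(\vv x)=(x_1,\ x_1x_2/(x_1+x_2),\ x_2+x_3)$, the coordinates of $F^k(\one)$ are asymptotic to $1$, $1/k$ and $\log k$. Thus $r=n-1$ occurs for $n=3$.

For arbitrary $r$, take $2r+1$ variables $x,y_0,z_0,\dots,y_{r-1},z_{r-1}$. Put $b_0=1$ and $b_j=\sum_{i<j}b_i$. Let $F$ fix $x$, send $y_0$ to $y_0+x$ and $z_0$ to $(z_0^{-1}+x^{-1})^{-1}$, and act for $j\ge1$ by
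\[
y_j\mapsto\Big(y_j^{b_j}+\prod_{i<j}z_i^{b_i}\Big)^{1/b_j},\qquad
z_j\mapsto\Big(z_j^{-b_j}+\prod_{i<j}y_i^{-b_i}\Big)^{-1/b_j}.
\]
This map is semialgebraic, order-preserving and homogeneous. On the orbit of $\one$ we have $z_j=1/y_j$, and $Y_j=y_j^{b_j}$ increases by $1/(Y_0\cdots Y_{j-1})$ at each step. By induction, $Y_j\sim\ell_j(k)$.
\end{example}

\section{Convergence Analysis for the Shifted Collatz Method}\label{sec:col}

We return to the question of \cite{QC}, now posed without irreducibility.

\begin{question}
When does the shifted Collatz method converge, when do its two bounds have the same dual limit, and what is the rate?
\end{question}

For real tame maps, a shift is all that is needed.

\begin{theorem}\label{thm:shift}
Let $F$ be as in Theorem \ref{thm:growth}, and suppose that $\vv x\mapsto F(\vv x)-\beta\vv x$ is order-preserving for some $\beta>0$. Then $c_{i,k}$ in \eqref{eq:law} does not depend on $k$. For every $\vv x\in\R^n_{++}$, the ratio $F^{k+1}(\vv x)_i/F^k(\vv x)_i$ tends to $\rho_i$. Moreover, $F^k(\vv x)/\|F^k(\vv x)\|$ tends to an eigenvector of the continuous extension of $F$ to $\R^n_+$, with eigenvalue $\max_i\rho_i$.
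\end{theorem}

\begin{proof}
Periodicity is excluded by the usual argument for such maps \cite{Jiang,Lins}. The vectors $\vv v^k=(\log c_{i,k})_i$ form a periodic orbit of the map $S$ from the proof of Theorem \ref{thm:growth}. This map commutes with the addition of constants, and $e^{S_i(\vv w)}-\beta e^{w_i}/\rho_i$ is nondecreasing in $\vv w$.

The periodic sequence $\max_i(v_i^{k+1}-v_i^k)$ is nonincreasing, so it equals a constant $M$. If $v_i^{k+1}-v_i^k<M$, then $v_i^{k+2}-v_i^{k+1}<M$. Thus some index attains $M$ for all $k$, and periodicity gives $M=0$. Hence $\vv v^k$ is nonincreasing and periodic, so it is constant.

The ratio limits follow from \eqref{eq:law}. The quotient of any two coordinates of $F^k(\vv x)$ has a limit in $[0,\infty]$, so the normalized iterates converge. Finally, $\|F^{k+1}(\vv x)\|/\|F^k(\vv x)\|\to\max_i\rho_i$, and $F$ extends continuously to $\R^n_+$ by \cite[Chapter 5]{LN}.
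\end{proof}

For tensors, we can identify the exponents. If a vector $\bphi$ is constant on a class $C$, we write $\varphi_C$ for its value there. We need a maximum principle.

\begin{lemma}\label{lem:max}
Let $\bphi\in\R^n$ be constant on each class, and let $\mathcal S$ be a set of classes. Suppose that every class $C\notin\mathcal S$ has an exit $e$ with $\varphi_C\le\bal_e^T\bphi$. Then $\bphi$ attains its maximum on a class in $\mathcal S$.
\end{lemma}

\begin{proof}
Otherwise, every maximizing class has an exit supported in the union of the maximizing classes. Choose one such exit for each of them, and consider the resulting digraph on these classes. Take a strongly connected component with no outgoing edge. It contains at least two classes, since an exit leaves its class. The digraph of their union is strongly connected, contradicting the maximality of classes.
\end{proof}

In particular, some class has no exit. Consider the equations
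\begin{equation}\label{eq:chi}
\chi_C=\max\Big\{\log\lambda_s(C),\ \max_{e\text{ exit of }C}\bal_e^T\bchi\Big\}
\end{equation}
for a vector $\bchi$ constant on classes. Given a solution, call $C$ \textbf{critical} if $\chi_C=\log\lambda_s(C)$. Call a positive term $e$ of row $i$ \textbf{neutral} if $\bal_e^T\bchi=\chi_i$. Call $C$ \textbf{terminal} if it has no neutral exit. Terminal classes are critical. Consider also
\begin{equation}\label{eq:nu}
\nu_C=\begin{cases}
0,&C\text{ terminal},\\
1+\max_e\bal_e^T\bnu,&C\text{ critical and not terminal},\\
\max_e\bal_e^T\bnu,&C\text{ not critical},
\end{cases}
\end{equation}
where $e$ runs over the neutral exits of $C$. Lemma \ref{lem:max}, applied to the difference of two solutions, shows that each system has at most one solution.

\begin{theorem}\label{thm:tensor}
Let $\mathcal A_s$ be a nonnegative tensor with positive diagonal. Then \eqref{eq:chi} and \eqref{eq:nu} have solutions, and $\bnu\ge\vv 0$. Put $\rho_i=e^{\chi_i}$. For every positive starting vector, the standard parts in the Collatz method satisfy the following.
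\begin{itemize}
\item[{\rm(i)}] We have $z_{s,i}^k\sim c_ik^{\nu_i}\rho_i^k$ with $c_i>0$. The vectors $\vv x_s^k$ converge to a nonnegative eigenvector for the spectral radius $\rho(\mathcal A_s)=\max_i\rho_i$.
\item[{\rm(ii)}] If $\nu_i=0$, then $\lambda_{s,i}^k\to\rho_i$ R-linearly. If $\nu_i>0$, then $\lambda_{s,i}^k-\rho_i\sim\rho_i\nu_i/k$.
\end{itemize}
\end{theorem}

\begin{proof}
We drop the subscript $s$ from the iterates. Theorem \ref{thm:shift} applies to the standard part of \eqref{eq:z}. It gives convergence to an eigenvector with eigenvalue $\max_i\rho_i$. This is the spectral radius, because every upper Collatz bound is at least $\rho(\mathcal A_s)$ \cite{YY}. It also gives
\[
z_i^k\sim c_i\exp\sum_j\nu_i^j\ell_j(k).
\]
Put $\bchi=\bnu^0$ and $\bnu=\bnu^1$, taking $\bnu^1=\vv 0$ if $r=0$. We identify these vectors and show that the later ones vanish.

\emph{Step 1. Limiting weights.} For a positive term $e$ of row $i$, put
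\[
q_e^k=a_{s,e}(\vv z^k)^{\bal_e}/z_i^{k+1}.
\]
These weights sum to $1$ in each row. Let $P_k$ be the stochastic matrix whose $i$-th row is $\sum_eq_e^k\bal_e^T$. With $\omega_i=(\nu_i^0,\nu_i^1,\dots)$, the weight $q_e^k$ is asymptotic to a positive multiple of the monomial with exponent $\sum_j\alpha_{e,j}\omega_j-\omega_i$. Therefore
\begin{equation}\label{eq:lex}
\sum_j\alpha_{e,j}\omega_j\le\omega_i\quad\text{lexicographically}.
\end{equation}
Moreover, $q_e^k$ has a limit $q_e$, which is positive exactly when equality holds. Write $P=\lim P_k$.

Applying \eqref{eq:lex} at an index where $\omega_i$ is smallest in its class, and using strong connectivity, we see that $\omega_i$ is constant on classes. So $q_e>0$ for all internal terms.

Fix a class $C$, and let $\vv u^k$ be the restriction of $\log\vv z^k$ to $C$. Then
\begin{equation}\label{eq:class}
\vv u^{k+1}=T_C(\vv u^k)+\bphi^k,\qquad
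\varphi_i^k=-\log\Big(1-\sum_{e\text{ exit in row }i}q_e^k\Big).
\end{equation}
With $\vv u=(\log c_i)_{i\in C}$, the limit of this equation is $\vv u+\chi_C\one=T_C(\vv u)+\bphi^\infty$. If $\bphi^\infty=\vv 0$, then $\chi_C=\log\lambda_s(C)$. Otherwise $\chi_C>\log\lambda_s(C)$, because convexity of $T_C$ gives $\bpi^T(T_C(\vv u)-\vv u)\ge\log\lambda_s(C)$.

Together with \eqref{eq:lex}, this proves \eqref{eq:chi}. It also shows that $C$ is noncritical exactly when it has an exit with $q_e>0$.

Apply Lemma \ref{lem:max} to the indicator of the indices from which $P$ cannot reach a critical class. It shows that there are no such indices. Thus the recurrent classes of $P$ are the critical classes, with blocks $P_C$. The block of $P$ on the remaining indices has spectral radius less than $1$.

\emph{Step 2. Critical classes.} Let $C$ be critical, and put $\bxi^k=(I-\one\bpi^T)(\vv u^k-\vv u)$. Then $\bxi^k\to\vv 0$, and Taylor expansion of \eqref{eq:class} gives
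\begin{align*}
\bxi^{k+1}&=(P_C-\one\bpi^T)\bxi^k+(I-\one\bpi^T)\bphi^k+O(\|\bxi^k\|^2),\\
\bpi^T(\vv u^{k+1}-\vv u^k)&=\chi_C+\bpi^T\bphi^k+O(\|\bxi^k\|^2).
\end{align*}
In the first line, the quadratic remainder can be absorbed into the matrix, so (L) applies.

If $C$ is terminal, then $\bphi^k\to\vv 0$ R-linearly. Hence $u_i^{k+1}-u_i^k\to\chi_C$ R-linearly, and $\nu_C^j=0$ for all $j\ge1$.

Otherwise, let $\mu(k)\to0$ be the largest monomial among the weights of the exits. It has no exponential factor, and $\bphi^k/\mu(k)$ has a nonzero nonnegative limit. By (L), $\bxi^k/\mu(k)$ converges. Hence, for $i\in C$,
\begin{equation}\label{eq:inc}
u_i^{k+1}-u_i^k=\chi_C+(\kappa+o(1))\mu(k),\qquad \kappa=\lim\bpi^T\bphi^k/\mu(k)>0.
\end{equation}
In both cases $\nu_C\ge0$. Each noncritical class has an exit with equality in \eqref{eq:lex}, so Lemma \ref{lem:max}, applied to $-\bnu$, gives $\bnu\ge\vv 0$.

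Suppose that $\nu_C<1$ in the nonterminal critical case. A neutral exit then gives $\mu(k)\ge k^{-\nu_C-o(1)}$. By \eqref{eq:inc}, this contradicts $u_i^k-k\chi_C=O(\log k)$. Thus $\nu_C\ge1$. Summing \eqref{eq:inc} gives $\kappa\sum_{j\le k}\mu(j)\sim\nu_C\log k$. As $\mu$ is a monomial, we conclude that
\begin{equation}\label{eq:leak}
\mu(k)=1/k,\qquad k\sum_{i\in C}\pi_i\sum_{e\text{ exit in row }i}q_e^k\to\kappa=\nu_C.
\end{equation}
This and \eqref{eq:lex} prove \eqref{eq:nu}. They also show that every nonterminal class has an exit with $\bal_e^T\bnu^j=\nu_C^j$ for all $j\ge2$. Lemma \ref{lem:max}, applied to $\pm\bnu^j$, gives $\bnu^j=\vv 0$. We have proved (i), and also (ii) on critical classes.

\emph{Step 3. The other ratios.} Put $d_i^k=\log\lambda_{s,i}^k-\chi_i$, so that $\vv d^k\to\vv 0$. From \eqref{eq:z},
\[
\exp d_i^{k+1}=\sum_eq_e^k\exp(\bal_e^T\bchi-\chi_i+\bal_e^T\vv d^k).
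\]
The weights of nonneutral terms are exponentially small. Hence $\vv d^{k+1}=B_k\vv d^k+O(\theta^k)$ with $\theta<1$ and $B_k\to P$, where row $i$ of $B_k$ involves only indices occurring in neutral terms of row $i$.

Apply (L) to the noncritical indices. Since $kd_i^k$ converges on critical classes, it converges everywhere. By (i), its limit is $\nu_i$. Finally, by \eqref{eq:nu}, the neutral terms in rows with $\nu_i=0$ involve only indices with $\nu_j=0$, and the critical classes among these indices are terminal. Applying (L) within this set gives the R-linear rate.
\end{proof}

We next consider the dual parts. Call $\mathcal A_d$ \textbf{compatible} if it vanishes wherever $\mathcal A_s$ does.

\begin{theorem}\label{thm:dual}
Let $\mathcal A_s$ be nonnegative with positive diagonal, and let $\mathcal A_d$ be compatible. For every positive starting vector, each ratio $\lambda_i^k$ converges as a dual number. All $n$ limits coincide if and only if all critical classes have the same dual Perron eigenvalue $\lambda$, which is then the common limit. In that case:
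\begin{itemize}
\item[{\rm(i)}] if no critical class has an exit, both bounds converge R-linearly to $\lambda$;
\item[{\rm(ii)}] otherwise, $\bnu\ne\vv 0$ and the standard part of $\overline\lambda_k-\underline\lambda_k$ is asymptotic to $\lambda_s\max_i\nu_i/k$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $g_i^k=z_{d,i}^k/z_{s,i}^k$ and $\Delta^k=\vv g^{k+1}-\vv g^k$. Then $\lambda_i^k=\lambda_{s,i}^k(1+\Delta_i^k\varepsilon)$, and
\begin{equation}\label{eq:g}
\vv g^{k+1}=P_k\vv g^k+\vv f^k,\qquad
f_i^k=\sum_{e\text{ in row }i}a_{d,e}(\vv z_s^k)^{\bal_e}/z_{s,i}^{k+1}.
\end{equation}
By compatibility, $f_i^k$ is a fixed linear combination of the weights $q_e^k$. So $\vv f^k$ converges and $\vv g^k=O(k)$. On a critical class $C$,
\[
\sum_{i\in C}\pi_if_i^k\to s_C:=\lambda_d(C)/\lambda_s(C).
\]

For a neutral term of row $i$, Theorem \ref{thm:tensor} gives
\[
q_e^k/q_e^{k-1}=1+(\bal_e^T\bnu-\nu_i+o(1))/k.
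\]
Here either $\bal_e^T\bnu=\nu_i$ or $q_e^k\to0$. Hence $P_k-P_{k-1}=o(1/k)$, and
\begin{equation}\label{eq:Delta}
\Delta^k=P_k\Delta^{k-1}+(P_k-P_{k-1})\vv g^{k-1}+\vv f^k-\vv f^{k-1}=P_k\Delta^{k-1}+o(1).
\end{equation}

On a critical class, move the exit weights to the diagonal. This rewrites \eqref{eq:g} as $\vv g_C^{k+1}=\tilde P_k\vv g_C^k+\vv b^k$, where $\tilde P_k$ is stochastic, $\tilde P_k\to P_C$, and
\[
b_i^k=f_i^k+\sum_{e\text{ exit in row }i}q_e^k(\bal_e^T\vv g^k-g_i^k)=O(1).
\]
By (L), $(I-\one\bpi^T)\vv g_C^k$ is bounded. Thus $\Delta^k$ is bounded on critical classes, and then everywhere by \eqref{eq:Delta} and (L). Also, $y_C^k=\bpi^T\vv g_C^k$ satisfies $y_C^{k+1}-y_C^k=\bpi^T\vv b^k+o(1)$.

Let $R_{iC}$ be the probability that the chain $P$, started at $i$, ends in the critical class $C$. The powers of $P$ converge to a projection $P^\infty$, and $P^\infty\vv g^k=R\vv y^k$. Since $\Delta^k=P\Delta^{k-1}+o(1)$, (L) gives $(I-P^\infty)\Delta^k\to\vv 0$. Therefore
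\[
\Delta^k=R(\vv y^{k+1}-\vv y^k)+o(1),\qquad \vv g^k=R\vv y^k+o(k).
\]
For each exit of a critical class, $kq_e^k$ converges. Substituting into $\vv b^k$ and using \eqref{eq:leak}, we obtain
\[
\vv y^{k+1}-\vv y^k=\vv s+k^{-1}G\vv y^k+o(1),\qquad G=\operatorname{diag}(\nu_C)(K-I),
\]
for a stochastic matrix $K$ indexed by the critical classes.

Put $\bsig=(I-G)^{-1}\vv s$. Then
\[
\vv y^{k+1}-(k+1)\bsig=(I+G/k)(\vv y^k-k\bsig)+o(1).
\]
For large $k$, the matrix $I+G/k$ is stochastic. Hence $\vv y^k/k\to\bsig$, and consequently
\begin{equation}\label{eq:limit}
\lambda_i^k\to\rho_i\big(1+(R\bsig)_i\varepsilon\big).
\end{equation}
Since $G\one=\vv 0$, the vector $R\bsig$ is constant exactly when $\vv s$ is, and the two constants then agree. By Lemma \ref{lem:max}, $\bchi$ is constant exactly when it is constant on the critical classes. This proves the criterion.

When $\bchi$ is constant, every exit is neutral. So $\bnu=\vv 0$ exactly when no critical class has an exit. In that case $\vv z_s^k/\lambda_s^k$ converges R-linearly to a positive vector, by Theorem \ref{thm:tensor}. Hence $P_k$ and $\vv f^k$ converge R-linearly. Equation \eqref{eq:Delta} becomes $\Delta^k=P\Delta^{k-1}+O(\theta^k)$ for some $\theta<1$, which proves (i). Statement (ii) follows from Theorem \ref{thm:tensor}(ii) and $\min_i\nu_i=0$.
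\end{proof}

The last theorem allows arbitrary dual parts. A primitive matrix with positive diagonal has a single class, so it satisfies condition (b).

\begin{theorem}\label{thm:iff}
For a nonnegative tensor $\mathcal A_s$ with positive diagonal, the following are equivalent.
\begin{itemize}
\item[{\rm(a)}] For every $\mathcal A_d$ and every positive starting vector, $\underline\lambda_k$ and $\overline\lambda_k$ converge to the same dual number.
\item[{\rm(b)}] Exactly one class $C$ has no exit, and $\lambda_s(C)>\lambda_s(C')$ for every other class $C'$.
\end{itemize}
When these conditions hold, the convergence in {\rm(a)} is R-linear.
\end{theorem}

\begin{proof}
Assume (b). The constant vector $\log\lambda_s(C)\one$ solves \eqref{eq:chi}. So $C$ is the only critical class and $\bnu=\vv 0$. Thus $\vv z_s^k/\lambda_s(C)^k$ converges R-linearly to a positive vector. Consequently $P_k$ and $\vv f^k$ converge R-linearly for any $\mathcal A_d$, and again $\Delta^k=P\Delta^{k-1}+O(\theta^k)$. The matrix $P$ has a single recurrent class, which is aperiodic. Hence $\Delta^k$ converges R-linearly to a constant vector, and (a) follows with this rate.

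Assume (a). Then all $\rho_i$ equal one number $\rho$. Suppose that $\bnu\ne\vv 0$. Choose a diagonal $\mathcal A_d$ with $s_C=0$ on terminal classes and $s_C=1$ on the other critical classes. The matrix $(I-G)^{-1}$ is nonnegative with positive diagonal, and the terminal rows of $G$ vanish. So $\bsig\ge\vv 0$, and $\sigma_C>0$ exactly when $\nu_C>0$. Since $P\bnu=\bnu$, it follows that $(R\bsig)_i>0$ exactly when $\nu_i>0$.

By Theorem \ref{thm:tensor}(ii), the upper bound is eventually attained where $\nu_i>0$, and the lower bound where $\nu_i=0$. By \eqref{eq:limit}, their dual parts stay apart, contrary to (a).

Hence $\bnu=\vv 0$, and the critical classes are exactly the classes without exits. The limit of $\vv z_s^k/\rho^k$ yields a positive eigenvector. If we start there, all ratios have standard part $\rho$, so the bounds are determined by the dual parts. If there were two critical classes, a diagonal $\mathcal A_d$ giving them different values $s_C$ would contradict (a). This proves (b).
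\end{proof}

\begin{example}
Compatibility cannot be dropped from Theorem \ref{thm:dual}. For the matrix $A=\left(\begin{smallmatrix}1&1\\ \varepsilon&1\end{smallmatrix}\right)$ considered in \cite{QC}, and $\vv x^0=\one$, we have $\lambda_2^k=1+(k+1)\varepsilon$.
\end{example}

\begin{example}
Let $d=m-1$, and let \eqref{eq:z} be the map
\[
z_1\mapsto z_1,\qquad z_i\mapsto z_i+z_{i-1}^{1/d}z_n^{(d-1)/d}\quad(2\le i\le n).
\]
All classes are critical singletons. System \eqref{eq:nu} reads $\nu_1=0$ and $\nu_i=1+(\nu_{i-1}+(d-1)\nu_n)/d$. Its largest component is $\nu_n=d+d^2+\dots+d^{n-1}$, so
\[
\overline\lambda_k-1\sim\frac{d+d^2+\dots+d^{n-1}}{k}.
\]
For $m=2$, this is a Jordan block and the numerator is $n-1$. For $m\ge3$, the numerator is exponential in $n$.
\end{example}

\section{Conclusion}\label{sec:con}

The powers of a tame order-preserving homogeneous map grow, in each coordinate, like a periodic factor times an exponential times finitely many powers of $k,\log k,\log\log k,\dots$ (Theorem \ref{thm:growth}). This law takes over the role of the Jordan decomposition in \cite{CZ}, and it shows that the shifted Collatz method converges for all such maps (Theorem \ref{thm:shift}). For nonnegative tensors with positive diagonal, it gives the exponents and the alternative between a linear rate and the exact order $1/k$ (Theorem \ref{thm:tensor}). For the same standard parts, it gives convergence of the ratios for compatible dual parts (Theorem \ref{thm:dual}) and the exact condition under which the bounds meet for all dual parts and positive starting vectors (Theorem \ref{thm:iff}).

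We have not obtained rates for the Collatz ratios of general tame maps. Nor have we classified the individual incompatible dual parts for which the ratios converge when condition (b) of Theorem \ref{thm:iff} fails.

\begin{thebibliography}{99}

\bibitem{BGV} J. Bolte, S. Gaubert and G. Vigeral, Definable zero-sum stochastic games, Math. Oper. Res. 40 (2015) 171--191.

\bibitem{CPZ} K.C. Chang, K. Pearson and T. Zhang, Primitivity, the convergence of the NQZ method, and the largest eigenvalue for nonnegative tensors, SIAM J. Matrix Anal. Appl. 32 (2011) 806--819.

\bibitem{CZ} Y. Chen and L. Zhang, Linear convergence of the Collatz method for computing the Perron eigenpair of primitive dual number matrix, 2023, arXiv:2309.04807.

\bibitem{Crandall} M.G. Crandall, A generalized domain for semigroup generators, Proc. Amer. Math. Soc. 37 (1973) 434--440.

\bibitem{CL} M.G. Crandall and T.M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, Amer. J. Math. 93 (1971) 265--298.

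\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497--540.

\bibitem{FGH} S. Friedland, S. Gaubert and L. Han, Perron--Frobenius theorem for nonnegative multilinear forms and extensions, Linear Algebra Appl. 438 (2013) 738--749.

\bibitem{FS} S. Friedland and H. Schneider, The growth of powers of a nonnegative matrix, SIAM J. Algebraic Discrete Methods 1 (1980) 185--200.

\bibitem{GK} J. Gunawardena and M. Keane, On the existence of cycle times for some nonexpansive maps, Technical Report HPL-BRIMS-95-003, Hewlett-Packard Laboratories, 1995.

\bibitem{HKKP} F. Haiden, L. Katzarkov, M. Kontsevich and P. Pandit, Semistability, modular lattices, and iterated logarithms, J. Differential Geom. 123 (2023) 21--66.

\bibitem{HHQ} S. Hu, Z. Huang and L. Qi, Strictly nonnegative tensors and nonnegative tensor partition, Sci. China Math. 57 (2014) 181--195.

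\bibitem{Jiang} J.F. Jiang, Sublinear discrete-time order-preserving dynamical systems, Math. Proc. Cambridge Philos. Soc. 119 (1996) 561--574.

\bibitem{Kobayashi} Y. Kobayashi, Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups, J. Math. Soc. Japan 27 (1975) 640--665.

\bibitem{Kohlberg} E. Kohlberg, Invariant half-lines of nonexpansive piecewise-linear transformations, Math. Oper. Res. 5 (1980) 366--372.

\bibitem{LN} B. Lemmens and R. Nussbaum, Nonlinear Perron--Frobenius Theory, Cambridge University Press, Cambridge, 2012.

\bibitem{Lins} B. Lins, Convergence of iterates in nonlinear Perron--Frobenius theory, Discrete Contin. Dyn. Syst. Ser. B 28 (2023) 3868--3886.

\bibitem{Miller} C. Miller, Expansions of the real field with power functions, Ann. Pure Appl. Logic 68 (1994) 79--94.

\bibitem{NQZ} M. Ng, L. Qi and G. Zhou, Finding the largest eigenvalue of a nonnegative tensor, SIAM J. Matrix Anal. Appl. 31 (2009) 1090--1099.

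\bibitem{QC} L. Qi and C. Cui, Dual number matrices with primitive and irreducible nonnegative standard parts, 2023, arXiv:2306.16140.

\bibitem{Soudry} D. Soudry, E. Hoffer, M.S. Nacson, S. Gunasekar and N. Srebro, The implicit bias of gradient descent on separable data, J. Mach. Learn. Res. 19 (2018), no. 70, 1--57.

\bibitem{YY} Y. Yang and Q. Yang, Further results for Perron--Frobenius theorem for nonnegative tensors, SIAM J. Matrix Anal. Appl. 31 (2010) 2517--2530.

\bibitem{Zijm} W.H.M. Zijm, Nonnegative Matrices in Dynamic Programming, Mathematisch Centrum, Amsterdam, 1983.

\end{thebibliography}

\end{document}
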